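\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{graphicx}
\usepackage[title]{appendix}
\usepackage{hyperref}
\usepackage[right=3cm,left=3cm,top=2cm,bottom=2cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Robust-to-outliers estimation on convex classes,\\ the price of having few blocks}
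\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of a regression function in a convex class $\mF\subset\R^d$ from $N$ independent blocks of observations. The noise has covariance at most $\sigma^2I$, with $\sigma$ unknown, and some blocks may be corrupted. Median-of-means (MOM) methods attain the Gaussian minimax rate $r^2$ when $N$ exceeds the complexity of the class. For sparse vectors, $\log d$ blocks are already enough, which suggests that this condition is an artifact of the method.

We show that it is not. For every $\nu<1$ we use Reed--Muller codes to build a symmetric convex class on which, with $N\geq d^{\nu}$ blocks, every estimator misses the Gaussian rate by a power of $d$. The same holds for unconstrained mean estimation in a suitable norm. With a smaller polynomial number of blocks, the failure persists for isotropic noise having sub-Gaussian moments up to a polynomial order.

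We also determine the worst-case price of having few blocks. On every convex class, a robust estimator that does not know $\sigma$ has squared error of order $r^2+r^4/(\sigma^2\log(e+r/\sigma))$, plus the usual terms for confidence and outliers. Over symmetric convex classes, this is optimal up to a universal constant for every $N\geq16$.
\end{abstract}

\section{Introduction}

We study the estimation of a function $f^*$ from a convex class $\mF$ when the noise is heavy-tailed and part of the data is corrupted. The median-of-means approach splits the data into independent blocks, compares two candidate functions on each block, and follows the majority. It has shown in many settings that a few finite moments are enough to perform as if the noise were Gaussian \cite{LL20,LM20}.

Our starting point is the work of Finocchio, Derumigny and Proksch \cite{FDP21}, who extend this approach to an unknown noise level with a known upper bound. Their Theorem~3.3 needs at least $K^*$ blocks, where $K^*$ measures the complexity of the class. In the sparse case $K^*\asymp s\log(ed/s)$, so the number of blocks has to be adapted to the unknown sparsity $s$. The reason for this requirement is that a vote among $K$ blocks errs with probability $e^{-cK}$, while about $e^{K^*}$ candidates take part.

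With $n$ independent scalar observations, the statistician chooses the blocks, and $n\gtrsim K^*$ only says that the error is below the noise level. The situation changes when the independent units are given: clusters, panels, or repetitions of one experiment. We then observe $N$ independent vectors
\begin{align}\label{eq.model}
 Y_j=f^*+\zeta_j\in\R^d,\qquad \E[\zeta_j]=0,\qquad \Cov(\zeta_j)\preceq\sigma^{*2}I,
\end{align}
and $N\ll K^*$ is the ordinary high-dimensional regime. The familiar examples show no difficulty there. On $\R^d$, the empirical mean has the Gaussian risk for every $N$. On $s$-sparse vectors, coordinatewise MOM followed by thresholding has squared error $\sigma^{*2}s\log(d)/N$ as soon as $N\gtrsim\log d$. Heavy tails do hurt with a single block \cite{CCNT21}, but one may expect a logarithmic number of blocks to repair this on every class.

Under Gaussian noise, the minimax rate $r^2$ on a convex class is determined by local entropy \cite{LeCam73,Birge83,Neykov23}. The closest result for model \eqref{eq.model} is due to Peng, Prasadan and Neykov \cite{PPN26}. They obtain the same rate on star-shaped classes, with an optimal term for outliers, provided that $N$ exceeds the supremum of the local entropy over all scales. A related result for scalar regression is \cite{LN26}. For mean estimation in a general norm, Lugosi and Mendelson \cite{LM19} obtain the Gaussian bound up to one more term, the expected norm of a symmetrized sum of the noise vectors. To our knowledge, it was not known whether the sample size condition, or this extra term, can be removed once $N$ is well above $\log d$.

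We prove that neither can be removed, even for $N\geq d^{\nu}$ with $\nu$ arbitrarily close to one. This is essentially the largest possible range, since for $N\geq d$ the Gaussian rate is attained on every convex class. We also give an estimator that needs no relation between $N$ and the class, and no bound on $\sigma^*$. Table~\ref{tab} collects the results.

\begin{table}[thb]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{l|lll}
Noise inside a block & Number of blocks & Squared error & Reference\\ \hline
Gaussian & any & $r^2$ & \cite{Neykov23}\\
Bounded covariance & above the largest local entropy & $r^2$ & \cite{PPN26}\\
\textbf{Bounded covariance} & any $N\geq16$ & $r^2+r^4/\log(e+r)$, sharp & Th.~\ref{thm.main}, Cor.~\ref{cor.lower}\\
\textbf{Bounded covariance} & $N\geq d^{\nu}$, any $\nu<1$ & can exceed $r^2d^{c(\nu)}$ & Cor.~\ref{cor.lower}\\
\textbf{$d^{1/18}$ sub-Gaussian moments} & $N=d^{1/18}$ & can exceed $r^2d^{1/37}$ & Th.~\ref{thm.moments}\\
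\textbf{Independent coordinates} & $N\gtrsim\log d$ & $r^2$ & Prop.~\ref{prop.indep}
\end{tabular}}
\caption{Error on symmetric convex classes at unit noise level and constant confidence, up to a term $1/N$. The rows in bold are proved here.}
\label{tab}
\end{table}

In particular, let $\mE(\mF,\sigma)$ be the minimax squared error at constant confidence. For all $N\geq16$ and $x\geq50$, we obtain
\begin{align}\label{eq.price}
 \sup\big\{\mE(\mF,\sigma):\ d\geq1,\ \mF\subset\R^d\text{ symmetric and convex},\ r^2\leq x\sigma^2\big\}\ \asymp\ \frac{\sigma^2x^2}{\log x}.
\end{align}
So, once the Gaussian error is above the noise level, heavy tails can essentially square their ratio, and they can do no more. These results concern model \eqref{eq.model}. They show what can be achieved from independent blocks and moment bounds alone, and they do not modify the theorem of \cite{FDP21} in its scalar model.

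The lower bounds use the property behind local decoding \cite{KT00,Yekhanin12}: a low-degree polynomial restricted to a random line is described by few symbols, although it is seen at many pairwise independent points. We turn this restriction into an unbiased observation. The upper bound combines a duality argument in the style of Pietsch \cite{Pietsch67}, Maurey's averaging method \cite{Pisier81}, and Lepski's method \cite{Lepski91}.

Section~\ref{sec.notation} gives the framework and the estimator. Section~\ref{sec.general} contains the upper bound and Section~\ref{sec.codes} the lower bounds. Section~\ref{sec.discussion} discusses the role of dependence inside a block. The proofs of Sections~\ref{sec.general} and~\ref{sec.codes} are in the appendix.

\section{Notation and framework}\label{sec.notation}

\subsection{General notation}

We write $|x|$ for the Euclidean norm and $\B(\eps)$ for the closed ball of radius $\eps$ around zero. Given a probability measure $\mu$ on the unit sphere of $\R^d$, the norm of $L^p(\mu)$ is $\|\cdot\|_{p,\mu}$. For a vector $x$, we set $\|x\|_{p,\mu}:=\|\langle\cdot,x\rangle\|_{p,\mu}$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants.

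\subsection{Mathematical framework}

A function is identified with its values on $d$ design points. The class $\mF\subset\R^d$ is non-empty, closed and convex, and $\mG$ denotes the closure of $\mF-\mF$. We call $\mF$ symmetric if $\mF=-\mF$, in which case $\mG=2\mF$.

\begin{assump}\label{ass.model}
The blocks $\mD=(Y_1,\ldots,Y_N)$ are independent and satisfy \eqref{eq.model} for some $f^*\in\mF$ and $\sigma^*>0$. Their laws are otherwise arbitrary and unknown.
\end{assump}

The statistician observes an element of $\mD(o)$, the set of datasets that differ from $\mD$ in at most $o$ blocks. We define $\mE(\mF,\sigma)$ as the infimum of all $\rho^2$ for which some estimator satisfies $\P(|\widehat f-f^*|>\rho)\leq1/4$ under every law allowed by Assumption~\ref{ass.model} with $\sigma^*=\sigma$, without outliers.

\subsection{Construction of the estimator}\label{sec.estimator}

To each trial level $\sigma\in\{2^j:j\in\mathbb Z\}$ we attach an integer $p=p_\sigma\leq N/4$ and a probability measure $\mu=\mu_\sigma$ on the unit sphere. They are chosen in Section~\ref{sec.main} and do not depend on the data.

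\textbf{STEP 1. Directional medians.} Form $4p$ disjoint groups of $\lfloor N/(4p)\rfloor$ blocks. For a unit vector $v$, let $M_\sigma(v)$ be the lower median of the $4p$ group averages of $\langle v,Y_j\rangle$.

\textbf{STEP 2. Confidence sets.} Set
\begin{align*}
 \mC_\sigma:=\Big\{f\in\mF:\ \|M_\sigma-\langle\cdot,f\rangle\|_{p,\mu}\leq64\,\sigma\sqrt{p/N}\Big\}.
\end{align*}
This criterion averages over directions instead of maximizing over them, so a small fraction of the medians may be wrong. The set $\mC_\sigma$ is closed and convex, and our tuning makes it bounded.

\textbf{STEP 3. Unknown noise level.} The compact sets $\mC^+_j:=\bigcap_{i\geq j}\mC_{2^i}$ increase with $j$. Hence those that are non-empty have a non-empty intersection. The estimator $\widehat f$ is the point of smallest norm in this intersection, and $\widehat f:=0$ if all the $\mC_j^+$ are empty.

\section{Results for a general class \texorpdfstring{$\mF$}{F}}\label{sec.general}

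\subsection{Complexity parameters}

Let $H(\eps)$ be the logarithm of the smallest number of closed balls of radius $\eps/8$ that cover $\mG\cap\B(\eps)$. Since $\mG$ is convex and contains zero, $H$ is non-increasing. Also $H\leq d\log17\leq3d$. Define
\begin{align*}
 r(\sigma):=\inf\big\{\eps>0:\ H(\eps)\leq N\eps^2/\sigma^2\big\},\qquad K^*(\sigma):=N\,r(\sigma)^2/\sigma^2.
\end{align*}
The monotonicity of $H$ has three consequences. First, $H(\eps)\leq N\eps^2/\sigma^2$ for all $\eps>r(\sigma)$. Second, $r(\lambda\sigma)\leq\lambda r(\sigma)$ for $\lambda\geq1$, so that $K^*$ is non-increasing. Third, $K^*\leq3d$.

The next statement is classical \cite{LeCam73,Birge83,Neykov23}. We give a short proof in our normalization.

\begin{prop}\label{prop.gauss}
Let $\mF$ be symmetric, and let $G(\sigma)$ be the minimax expected squared error when the $\zeta_j$ are $\mathcal N(0,\sigma^2I)$. Then $G(\sigma)+\sigma^2/N\asymp r(\sigma)^2+\sigma^2/N$.
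\end{prop}

The following lemma provides the measure $\mu$. For bounded $L$ it needs $p$ to be at least of the order of the entropy, which is the usual requirement on the number of blocks. A larger $L$ trades this requirement against accuracy.

\begin{lem}\label{lem.directions}
Let $p\geq2$, $\eps>0$, and let $L\geq1$ be an integer with $300H(\eps)<pL\log(eL)$. There is a probability measure $\mu$ on the unit sphere such that
\begin{align*}
 |x|\leq\max\big\{\eps\sqrt L/2,\ 1000\,L\,\|x\|_{p,\mu}\big\}\qquad\text{for all }x\in\mG.
\end{align*}
\end{lem}

\subsection{Main result in the general case}\label{sec.main}

Fix $t\geq2$ and an integer $o\geq0$ with $t+o\leq N/8$. For each trial level $\sigma$, set
\begin{align}\label{eq.tuning}
 k:=K^*(\sigma)+t+o,\qquad \eps:=\sigma\sqrt{k/N},\qquad p:=\min\{\lceil k\rceil,\lfloor N/4\rfloor\}.
\end{align}
Let $L$ be the smallest positive integer with $pL\log(eL)>300k$. Since $\eps>r(\sigma)$, we have $H(\eps)\leq k$. We take for $\mu$ the measure given by Lemma~\ref{lem.directions}.

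\begin{thm}\label{thm.main}
Let Assumption~\ref{ass.model} hold, and put $\Phi(y):=y+y^2/\log(e+y)$. The estimator of Section~\ref{sec.estimator} with this tuning depends only on $\mF$, $t$ and $o$. With probability at least $1-e^{-t}$,
\begin{align*}
 \sup_{\mD'\in\mD(o)}\big|\widehat f(\mD')-f^*\big|^2\leq C\,\sigma^{*2}\,\Phi\bigg(\frac{K^*(\sigma^*)+t+o}{N}\bigg).
\end{align*}
\end{thm}

The theorem is proved in Appendix~\ref{app.main}. With $r=r(\sigma^*)$, its right-hand side is of order
\begin{align*}
 r^2+\frac{r^4}{\sigma^{*2}\log(e+r/\sigma^*)}+\frac{\sigma^{*2}(t+o)}{N}.
\end{align*}
The middle term is at most of the order of the first when $N\gtrsim K^*(\sigma^*)$. Thus only the entropy at the critical radius matters for reaching the Gaussian rate, not its supremum over all scales. In particular, $N\geq d$ suffices on every class. The bound involves the true level $\sigma^*$, and the estimator uses neither an upper nor a lower bound on it.

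\section{A high-dimensional sparse linear regression built from codes}\label{sec.codes}

\subsection{Results under two moments}

Let $q$ be a power of two, $m\geq2$ and $1\leq D\leq q/2$. Denote by $\mP$ the space of polynomials in $m$ variables over the field $\Fq$ with total degree at most $D$. Its dimension is $\binom{D+m}{m}$. The design points are the $d=q^m$ elements of $\Fq^m$. With $\Tr:\Fq\to\mathbb F_2$ the trace and $\chi(u):=(-1)^{\Tr u}$, set
\begin{align*}
 \theta_h(z):=\sqrt{q/d}\;\chi(h(z)),\qquad \mF(q,m,D):=\operatorname{conv}\{\theta_h:\ h\in\mP\}.
\end{align*}
Each vertex satisfies $|\theta_h|^2=q$. Adding a constant of trace one to $h$ changes the sign of $\theta_h$, so the class is symmetric. It equals $\{X\beta:|\beta|_1\leq1\}$ for the design matrix $X$ with columns $\theta_h$. Our lower bounds use only vertices, that is, $1$-sparse coefficient vectors.

\begin{thm}\label{thm.lines}
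Let $\mF=\mF(q,m,D)$ and $N(D+1)<\binom{D+m}{m}$. Then
\begin{align*}
 r(1)^4\leq\frac{512\,q\log q}{N}\binom{D+m}{m}\qquad\text{and}\qquad\mE(\mF,1)\geq\frac q4.
\end{align*}
The lower bound holds with i.i.d.\ blocks, a known noise level and no outliers.
\end{thm}

For the largest admissible $N$, the Gaussian rate is at most of order $\sqrt{qD\log q}$, while every estimator has squared error of order $q$. Different choices of $D$ and $m$ give the following.

\begin{cor}\label{cor.lower}
\begin{enumerate}
\item The equivalence \eqref{eq.price} holds for all $N\geq16$, $x\geq50$ and $\sigma>0$, with $r=r(\sigma)$.
\item Let $0<\nu<1$ and $1<\gamma<2/(1+\nu)$. There is $a>0$ such that, for infinitely many $d$, some symmetric convex $\mF\subset\R^d$ and some $N\geq d^{\nu}$ satisfy
\begin{align*}
 r(1)^2\leq d^{a}\qquad\text{and}\qquad\mE(\mF,1)\geq d^{\gamma a}.
\end{align*}
\item Let $0<\nu<1$. There is $b>0$ such that, for infinitely many $d$, there are a norm $\|\cdot\|$ on $\R^d$ and $N\geq d^\nu$ with the following property. For every estimator $\widehat f$ based on $N$ i.i.d.\ vectors, some law with mean $f^*$ and covariance at most $I$ gives
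\begin{align*}
 \P\Big(\|\widehat f-f^*\|\geq d^{\,b}\;\E\|Z\|/\sqrt N\Big)\geq\frac12,\qquad Z\sim\mathcal N(0,I).
\end{align*}
\end{enumerate}
\end{cor}

The first statement shows that Theorem~\ref{thm.main} is sharp, including its logarithm, but it uses a dimension that is exponential in $N$. The second statement is the main negative result. As $\nu\to0$, it shows that a polynomial number of blocks still allows an almost quadratic loss. As $\nu\to1$, it shows that the condition $N\gtrsim K^*$ cannot be replaced by $N\gtrsim(K^*)^{\nu}$, because $K^*\leq3d$. The same applies to the condition of \cite{PPN26}. The third statement shows that the additional term in \cite{LM19} cannot be dropped by any estimator, even when the sample size is almost the dimension.

\subsection{Results under many moments}

The assumptions of \cite{FDP21} include bounded fourth moments and, for the design, sub-Gaussian moments up to order $\log d$. Conditions of this type on the noise do not remove the obstruction.

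\begin{thm}\label{thm.moments}
Let $\ell\geq2$ be even, $N\ell\leq q/2$ and $\mF=\mF(q,3,N\ell)$, so that $d=q^3$. Consider i.i.d.\ blocks whose noise has $\ell$-wise independent coordinates, has covariance $(1+q^{-1}-q^{-2})I$, and satisfies
\begin{align*}
 \E\big[|\langle v,\zeta_j\rangle|^{u}\big]^{1/u}\leq C\sqrt u\qquad\text{for all unit vectors }v\text{ and }2\leq u\leq\ell.
\end{align*}
For every estimator there are $f^*\in\mF$ and such a noise with $\P(|\widehat f-f^*|^2\geq q/4)\geq1/3$. On the other hand, $r(\sqrt2)^4\leq4096\,qN^2\ell^3\log q$.
\end{thm}

If $\ell\asymp\log d$, the Gaussian rate is missed by a power of $d$ whenever $N\leq d^{\nu}$ with $\nu<1/6$. If $N=\ell=d^{1/18}$, it is missed by a factor of order at least $d^{1/36}/\sqrt{\log d}$. The results of this section are proved in Appendix~\ref{app.codes}.

\section{From dependence inside a block to the loss of Gaussian rates}\label{sec.discussion}

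\subsection{Independent coordinates}

In Theorem~\ref{thm.moments}, any polynomially small subset of the noise coordinates can be independent. Under full independence, a logarithmic number of blocks suffices on every class.

\begin{prop}\label{prop.indep}
Let Assumption~\ref{ass.model} hold with $\sigma^*=\sigma$ known, $N\geq2$ and no outliers. Suppose that each $\zeta_j$ has independent coordinates. For $t\geq2$, some estimator satisfies $|\widehat f-f^*|^2\lesssim r(\sigma)^2+\sigma^2t/N$ with probability at least $1-e^{-t}-d\,2^{-\lfloor N/2\rfloor}$.
\end{prop}

\begin{proof}
Put $n=\lfloor N/2\rfloor$, and let $w$ be the coordinatewise median of the first $n$ blocks. By Chebyshev's inequality, $\P(|w_i-f_i^*|>4\sigma)\leq2^{n}16^{-n/2}=2^{-n}$. Condition on a value of $w$ for which none of these events occurs. Then $\E[(Y_{ji}-w_i)^2]\leq17\sigma^2$ for $j>n$.

Let $p=\lceil K^*(\sigma)+t\rceil$ and $\lambda=\sigma^{-1}\sqrt{p/n}$. Catoni's function \cite{Catoni12}, $\psi(x)=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$, satisfies $e^{\pm\psi(x)}\leq1\pm x+x^2/2$. Define
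\begin{align*}
 M(v):=\langle v,w\rangle+\frac1{\lambda n}\sum_{j=n+1}^{2n}\sum_{i=1}^d\psi\big(\lambda v_i(Y_{ji}-w_i)\big).
\end{align*}
All the summands are independent, so $\E\exp\{\pm\lambda n(M(v)-\langle v,f^*\rangle)\}\leq e^{17p/2}$ for unit $v$. It follows that $\E[|M(v)-\langle v,f^*\rangle|^p]^{1/p}\lesssim\sigma\sqrt{p/N}$.

Take $\mu$ from Lemma~\ref{lem.directions} with $\eps=\sigma\sqrt{p/N}$ and $L=301$. By Markov's inequality, $\|M-\langle\cdot,f^*\rangle\|_{p,\mu}\lesssim\eps$ with conditional probability at least $1-e^{-p}$. A minimizer $\widehat f$ of $\|M-\langle\cdot,f\rangle\|_{p,\mu}$ over $\mF$ then satisfies $\|\widehat f-f^*\|_{p,\mu}\lesssim\eps$. The lemma gives $|\widehat f-f^*|\lesssim\eps$.
\end{proof}

\subsection{The role of the code and remaining questions}

Under unit Gaussian noise, a signal of squared norm $q$ can carry information of order $q$. A covariance bound does not force this. In the proof of Theorem~\ref{thm.lines}, a block is an unbiased observation of a vector of squared norm $q$, with covariance at most $I$. Yet it reveals only $D+1$ elements of $\Fq$. The noise law in this construction depends on $f^*$, which Assumption~\ref{ass.model} allows.

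Three questions are not settled here. Equation~\eqref{eq.price} gives the worst case over classes, and not the minimax rate of each individual class when $N\ll K^*$. For $N=d^\nu$, the worst exponent $\gamma$ lies between $2/(1+\nu)$ and $2$, and better codes could raise the lower end. Finally, we give no efficient algorithm for computing the measure $\mu$.

\begin{appendices}

\section{Proof of Theorem~\ref{thm.main}}\label{app.main}

We first prove Lemma~\ref{lem.directions}. We then show that the confidence sets contain $f^*$, and bound their diameter.

\subsection{Proof of Lemma~\ref{lem.directions}}

Put $\rho=\eps\sqrt L/2$ and $S=\{x\in\mG:|x|=\rho\}$. If $x\in\mG$ and $|x|\geq\rho$, then $\rho x/|x|\in S$. It is therefore enough to find $\mu$ with $\|x\|_{p,\mu}\geq\rho/(1000L)$ on $S$, and we may assume that $S$ is non-empty.

Suppose that no such $\mu$ exists. The function $(v,x)\mapsto|\langle v,x\rangle|^p$ is continuous on the product of the unit sphere and the compact set $S$. By the minimax theorem for mixed strategies, there is a random vector $\Delta\in S$ with
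\begin{align}\label{eq.weak}
 \E\big[|\langle v,\Delta\rangle|^p\big]^{1/p}\leq\frac{\rho}{1000L}\qquad\text{for all unit }v.
\end{align}
Let $\Delta_1,\ldots,\Delta_L$ be independent copies of $\Delta$. Their average $\overline\Delta$ belongs to $\mG$ by convexity. We show that it is too spread out for the assumed entropy.

\textbf{Near orthogonality.} Let $\Gamma$ be the Gram matrix of the $\Delta_j$. Its diagonal entries equal $\rho^2$. By \eqref{eq.weak} and $p\geq2$, each other entry has second moment at most $\rho^4/(1000L)^2$. The expected squared Frobenius norm of $\Gamma-\rho^2I$ is thus at most $10^{-6}\rho^4$. Hence the event $\Omega:=\{\|\Gamma-\rho^2I\|_{\rm op}\leq\rho^2/2\}$ has probability at least $1/2$. On $\Omega$,
\begin{align}\label{eq.gram}
 \frac{\rho^2}{2L}\leq|\overline\Delta|^2\leq\frac{3\rho^2}{2L}\leq\eps^2,\qquad\sum_{j=1}^L\langle v,\Delta_j\rangle^2\leq\frac32\rho^2\quad\text{for all unit }v.
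\end{align}

\textbf{Probability of a ball.} Fix a ball with center $z$ and radius $\eps/8=\rho/(4\sqrt L)$. Suppose that $\Omega$ occurs and that $\overline\Delta$ lies in this ball. Then $z\neq0$, and $v=z/|z|$ satisfies
\begin{align*}
 \langle v,\overline\Delta\rangle\geq|\overline\Delta|-\frac{\rho}{2\sqrt L}\geq\frac{\rho}{5\sqrt L}.
\end{align*}
Let $J$ be the set of indices with $\langle v,\Delta_j\rangle\geq\rho/(10\sqrt L)$. The last display gives $\sum_{j\in J}\langle v,\Delta_j\rangle\geq\rho\sqrt L/10$. By the Cauchy--Schwarz inequality and \eqref{eq.gram}, the set $J$ has at least $n:=\lceil L/150\rceil$ elements.

The vector $v$ is deterministic. By \eqref{eq.weak} and Markov's inequality, the indices belong to $J$ independently, each with probability at most $(100\sqrt L)^{-p}$. We have $\binom Ln\leq(150e)^n$, and $150e\cdot100^{-p}\leq e^{-p}/2$ for $p\geq2$. Therefore
\begin{align*}
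 \P\big(\Omega,\ |\overline\Delta-z|\leq\eps/8\big)\leq\Big(\tfrac12e^{-p}L^{-p/2}\Big)^{n}\leq\frac12\exp\Big(-\frac{pL\log(eL)}{300}\Big).
\end{align*}

On $\Omega$, the average $\overline\Delta$ lies in $\mG\cap\B(\eps)$. Summing the last bound over a minimal covering of this set gives $H(\eps)\geq pL\log(eL)/300$. This contradicts the hypothesis. \qed

\subsection{Coverage of the confidence sets}

Fix a trial level $\sigma\geq\sigma^*$, with the tuning \eqref{eq.tuning}. Since $\lfloor N/4\rfloor\geq N/8$, we have $p\geq t+o\geq2$. Each group contains at least $N/(8p)$ blocks. In a unit direction $v$, a group average of the uncorrupted noise thus has variance at most $s^2:=8p\sigma^{*2}/N$.

Let $W(v)$ be the $p$-th largest absolute value among these $4p$ averages. At least $2p$ observed group averages lie weakly on each side of $M_\sigma(v)$, and at most $o\leq p$ groups are corrupted. Hence
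\begin{align*}
 |M_\sigma(v)-\langle v,f^*\rangle|\leq W(v)\qquad\text{for every }\mD'\in\mD(o).
\end{align*}
By Chebyshev's inequality and independence, $\P(W(v)>\lambda s)\leq2^{4p}\lambda^{-2p}=(4/\lambda)^{2p}$. Integrating this tail gives $\E[W(v)^p]\leq2(4s)^p$. By Fubini's theorem and Markov's inequality,
\begin{align*}
 \P\Big(\|W\|_{p,\mu}>64\sigma\sqrt{p/N}\Big)\leq2\Big(\frac{\sigma^*}{2e\sigma}\Big)^p\leq\frac{\sigma^*}{2\sigma}\,e^{-t}.
\end{align*}
The sum of these bounds over all trial levels $\sigma\geq\sigma^*$ is at most $e^{-t}$. Thus, with probability at least $1-e^{-t}$,
\begin{align}\label{eq.cover}
 f^*\in\mC_\sigma\qquad\text{for all trial levels }\sigma\geq\sigma^*\text{ and all }\mD'\in\mD(o).
\end{align}

\subsection{Contraction rates}

For any data and any trial level, the difference $x$ of two points of $\mC_\sigma$ lies in $\mG$ and satisfies $\|x\|_{p,\mu}\leq128\sigma\sqrt{p/N}$. With $y=k/N$, Lemma~\ref{lem.directions} gives
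\begin{align*}
 |x|^2\lesssim\sigma^2\big(yL+L^2p/N\big).
\end{align*}
If $p=\lceil k\rceil$, then $L\leq301$ and $|x|^2\lesssim\sigma^2y$. Otherwise $k>p=\lfloor N/4\rfloor\geq N/8$. In that case $y>1/8$ and $k/p\leq8y$, so the definition of $L$ gives $L\lesssim y/\log(e+y)$. In both cases,
\begin{align}\label{eq.diam}
 \operatorname{diam}(\mC_\sigma)^2\lesssim\sigma^2\,\Phi(k/N).
\end{align}

Now let $\sigma=2^j$ be the trial level in $[\sigma^*,2\sigma^*)$. On the event \eqref{eq.cover}, the set $\mC_j^+$ contains $f^*$. It is then non-empty, so it also contains $\widehat f$. We apply \eqref{eq.diam}, and use that $K^*(\sigma)\leq K^*(\sigma^*)$ and that $\Phi$ is increasing. This proves Theorem~\ref{thm.main}. \qed

\section{Proofs for the regression built from codes}\label{app.codes}

\subsection{Entropy and indistinguishable vertices}

\begin{lem}\label{lem.maurey}
For $\mF=\mF(q,m,D)$, we have $r(\sigma)^4\leq512\,\sigma^2q\log|\mP|/N$, where $\log|\mP|=\binom{D+m}{m}\log q$.
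\end{lem}

\begin{proof}
We use Maurey's argument \cite{Pisier81}. Every $x\in\mG$ is the mean of a random vector with values in $\{2\theta_h\}$. An average of $n$ independent copies is at mean squared distance at most $4q/n$ from $x$. Hence $\mG$ is covered by $|\mP|^n$ balls of radius $\eps/8$ when $n=\lceil256q/\eps^2\rceil$.

If $\eps\leq16\sqrt q$, then $n\leq512q/\eps^2$. If $\eps>16\sqrt q$, a single ball suffices. In both cases $H(\eps)\leq512\,q\log|\mP|/\eps^2$, and the claim follows.
\end{proof}

For the third part of Corollary~\ref{cor.lower}, we use the norm
\begin{align*}
 \|x\|:=q^{-1/2}\max_{h\in\mP}|\langle x,\theta_h\rangle|+d^{-1/2}|x|.
\end{align*}

\begin{lem}\label{lem.hidden}
Let $h$ be uniform on $\mP$, and let $V_1,\ldots,V_N$ be random subsets of $\Fq^m$, independent of $h$. Suppose that $\widehat f$ is a function of these sets, of the restrictions of $h$ to them, and of independent auxiliary randomness. Let $A$ be the event that some non-zero $g\in\mP$ vanishes on $V_1\cup\cdots\cup V_N$. Then each of the events
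\begin{align*}
 \big\{|\widehat f-\theta_h|\geq\sqrt q/2\big\},\qquad\big\{\|\widehat f-\theta_h\|\geq\sqrt q/4\big\}
\end{align*}
has probability at least $\P(A)/2$.
\end{lem}

\begin{proof}
Condition on the auxiliary randomness and on sets for which $A$ holds, and fix a corresponding $g$. By the Schwartz--Zippel lemma \cite{Schwartz80}, a non-zero polynomial of total degree at most $D$ vanishes on at most a fraction $D/q$ of $\Fq^m$. So $g(z)\neq0$ at $d/2$ points or more.

At each such point, $\Tr(\lambda g(z))=1$ for exactly half of the $\lambda\in\Fq$. After multiplying $g$ by a suitable $\lambda$, we may assume that $\Tr g(z)=1$ at $d/4$ points or more. Then, for every $h$,
\begin{align*}
 |\theta_h-\theta_{h+g}|^2\geq q,\qquad\|\theta_h-\theta_{h+g}\|\geq\frac{\langle\theta_h-\theta_{h+g},\theta_h\rangle}{\sqrt q}=\frac{|\theta_h-\theta_{h+g}|^2}{2\sqrt q}\geq\frac{\sqrt q}2.
\end{align*}
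Since the field has characteristic two, the pairs $\{h,h+g\}$ partition $\mP$. Both members of a pair give the same value of $\widehat f$. By the triangle inequality, each of the two events holds for at least one member of every pair.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.lines}}

The bound on $r(1)$ is Lemma~\ref{lem.maurey}. Let $V_1,\ldots,V_N$ be independent uniform affine lines in $\Fq^m$. Put $\alpha=q/d$ and
\begin{align*}
 Y_j(z):=\alpha^{-1/2}\,\chi(h(z))\,\Ind\{z\in V_j\}.
\end{align*}
The affine group acts transitively on ordered pairs of distinct points. Therefore $\P(z\in V_j)=\alpha$, and $\P(z,z'\in V_j)=\alpha(q-1)/(d-1)$ for $z\neq z'$. Thus, for fixed $h$, we have $\E[Y_j]=\theta_h$ and
\begin{align*}
 \Cov(Y_j)=\frac{d-q}{d-1}\Big(I-\frac{\theta_h\theta_h^\top}{q}\Big)\preceq I.
\end{align*}
So Assumption~\ref{ass.model} holds with $f^*=\theta_h$ and $\sigma^*=1$.

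The restriction of $g\in\mP$ to a line is a univariate polynomial of degree at most $D$. Its vanishing imposes at most $D+1$ linear conditions on $g$. Since $N(D+1)<\dim\mP$, the event $A$ always holds. By Lemma~\ref{lem.hidden}, every estimator has some $h$ for which $\P(|\widehat f-\theta_h|\geq\sqrt q/2)\geq1/2$. Hence $\mE(\mF,1)\geq q/4$. \qed

\subsection{Proof of Corollary~\ref{cor.lower}}

\textbf{First statement.} By scaling, take $\sigma=1$. The upper bound is Theorem~\ref{thm.main} with $t=2$ and $o=0$. For the lower bound, apply Theorem~\ref{thm.lines} with $D=1$ and $m=2N$. Then $\binom{D+m}{m}=2N+1$ and $r(1)^4\leq1536\,q\log q$. Let $q\geq2$ be the largest power of two with $1536\,q\log q\leq x^2$; it exists because $x\geq50$. Then $r(1)^2\leq x$ and $\mE(\mF,1)\geq q/4\gtrsim x^2/\log x$.

\textbf{Second statement.} Choose $\tau\in(\nu,1)$ with $(1+\tau)/2<1/\gamma$. Then choose $m$ with $\tau(m-1)>\nu m$, and $a$ with $(1+\tau)/2<am<1/\gamma$. Let $q\to\infty$ along powers of two, and put $D=\lfloor q^\tau\rfloor$.

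Let $N$ be the largest integer with $N(D+1)<\binom{D+m}{m}$. Up to factors depending on $m$, it is of order $q^{\tau(m-1)}$, so $N\geq d^\nu$ for large $q$. By maximality, $\binom{D+m}{m}\leq2N(D+1)$. Theorem~\ref{thm.lines} gives, for large $q$,
\begin{align*}
 r(1)^2\leq32\sqrt{(D+1)\,q\log q}\leq q^{am}=d^a,\qquad\mE(\mF,1)\geq q/4\geq q^{\gamma am}=d^{\gamma a}.
\end{align*}

\textbf{Third statement.} Keep these parameters. The set $\{\theta_h/\sqrt q\}$ is symmetric and consists of unit vectors, so
\begin{align*}
 \frac{\E\|Z\|}{\sqrt N}\leq\frac{\sqrt{2\log|\mP|}+1}{\sqrt N}\lesssim\sqrt{D\log q}.
\end{align*}
Under the laws used for Theorem~\ref{thm.lines}, Lemma~\ref{lem.hidden} gives $\P(\|\widehat f-\theta_h\|\geq\sqrt q/4)\geq1/2$ for some $h$. The claim follows for any $b<(1-\tau)/(2m)$. \qed

\subsection{Proof of Theorem~\ref{thm.moments}}

Here $D=N\ell$ and $\binom{D+3}{3}\leq4D^3$, so the bound on $r(\sqrt2)$ follows from Lemma~\ref{lem.maurey}.

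Let $P_1,\ldots,P_N$ be independent and uniform among the polynomials in three variables of total degree at most $\ell-1$. Let $V_j$ be the zero set of $P_j$. With independent standard Gaussian vectors $Z_j$, put
\begin{align*}
 Y_j(z):=\chi(h(z))\,\Ind\{z\in V_j\}+Z_j(z).
\end{align*}

Given $\ell$ distinct points and one among them, some product of $\ell-1$ affine forms vanishes at all the others but not at that one. Evaluation at these points is therefore a surjective linear map, and the corresponding values of $P_j$ are independent and uniform. The indicators $\Ind\{z\in V_j\}$ are thus $\ell$-wise independent with mean $1/q$. Since $\sqrt{q/d}=1/q$, we get $\E[Y_j]=\theta_h$ for fixed $h$, with noise
\begin{align*}
 \zeta_j(z)=\chi(h(z))\big(\Ind\{z\in V_j\}-1/q\big)+Z_j(z).
\end{align*}
Its coordinates are $\ell$-wise independent with variance $1+q^{-1}-q^{-2}$.

For even $u\leq\ell$, the moment $\E[\langle v,\zeta_j\rangle^u]$ is the same as if the coordinates were independent. In that case, Hoeffding's lemma shows that $\langle v,\zeta_j\rangle$ is sub-Gaussian with variance proxy $5/4$. This gives the moment bound for even $u$. The other values of $u$ follow by rounding up to the next even integer.

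If no $P_j$ is the zero polynomial, then $g=P_1\cdots P_N$ is a non-zero element of $\mP$ that vanishes on every $V_j$. Each $P_j$ has at least four coefficients, so $\P(A)\geq1-Nq^{-4}\geq2/3$. Lemma~\ref{lem.hidden} concludes the proof. \qed

\section{Auxiliary results}

\begin{proof}[Proof of Proposition~\ref{prop.gauss}]
Let $\eps<r(\sigma)$ satisfy $N\eps^2/\sigma^2\geq2$. Then $H(\eps)>N\eps^2/\sigma^2$. A maximal $(\eps/8)$-separated subset of $\mG\cap\B(\eps)$ has at least $e^{H(\eps)}$ elements. Their halves belong to $\mF$ and are $(\eps/16)$-separated. The corresponding laws have Kullback--Leibler divergence at most $N\eps^2/(8\sigma^2)$ from the law with mean zero.

By Fano's inequality, every estimator errs by at least $\eps/32$ at one of these points with probability at least $1-1/8-(\log2)/2>1/2$. Hence $r(\sigma)^2\lesssim G(\sigma)+\sigma^2/N$.

Conversely, apply Lemma~\ref{lem.directions} with $p=\lceil K^*(\sigma)\rceil+2$, $\eps=\sigma\sqrt{p/N}$ and $L=301$. Let $\overline Y$ be the average of the blocks, and let $\widehat f$ minimize $\|\overline Y-f\|_{p,\mu}$ over $\mF$. The lemma gives $|\widehat f-f^*|\lesssim\eps+\|\overline Y-f^*\|_{p,\mu}$. By Jensen's inequality and the Gaussian moment bound, $\E\|\overline Y-f^*\|_{p,\mu}^2\leq p\sigma^2/N$. Thus $G(\sigma)\lesssim r(\sigma)^2+\sigma^2/N$.
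\end{proof}

\end{appendices}

\end{document}
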